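# High Connectivity Forces Generic Universal Rigidity in Graphs Excluding an Induced Minor and an Induced Biclique

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generic affine formation can be stabilized with symmetric weights exactly when its framework is universally rigid. Unlike rigidity and global rigidity, this property does not follow from any amount of connectivity, as complete bipartite graphs show. We prove that, among graphs excluding a fixed induced minor, these are the only obstruction. For every graph $H$ and all $d,t\ge1$ there is a $\kappa$ such that every $\kappa$-connected graph with no induced $K_{t,t}$ and no $H$ induced minor is universally rigid at every generic configuration in $\mathbb R^d$. Consequently, one absolute connectivity bound makes all generic planar swarms stabilizable on their own sensing graphs, with arbitrary individual ranges, when a link needs only one agent to perceive the other. Each further unit of connectivity absorbs one agent or link failure. For generic swarms in a slab of height $h$, with links guaranteed up to distance $\rho$ and possible up to distance $1$, a constant suffices if and only if $\rho^2\ge h^2+1/2$. Otherwise the connectivity needed for $n$ agents has order $n^{1/3}$. The constant $\kappa$ comes from Ramsey's theorem and is very large.

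## I. Introduction

Affine formation control steers a group of agents to an affine image of a nominal configuration by a linear law on relative positions [1], [2]. Its weights must form a positive semidefinite stress matrix of maximum rank. At a generic configuration, such a matrix exists exactly when the framework is universally rigid [3]. A designer therefore has to know whether the available links support a universally rigid framework, and whether they still do after a failure.

One approach builds the framework step by step [4], [5]. Li, Chen, Wang, Li and Shen [4] start from a lateration graph and give rules for vertex addition, edge deletion and vertex deletion under a limited perception distance. Their repairs assume that suitable further agents are in range, or that temporary agents can be brought in. Another approach finds the weights by optimization [6]. Neither identifies a simple property of the sensing graph that guarantees a solution, as connectivity does for consensus.

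For weaker forms of rigidity, connectivity is such a property. Every 6-connected graph is generically rigid [7] and globally rigid [8] in the plane, and every $d(d+1)$-connected graph is generically globally rigid in $\mathbb R^d$ [9]. Complete bipartite graphs rule out an analogue for universal rigidity [10]. Graphs known to be universally rigid at all generic configurations include lateration graphs [11] and squares of $(d+1)$-connected graphs [12]. To apply the latter result to a swarm, one doubles the sensing range. Further examples on the line appear in [13].

We show that connectivity does suffice in a broad family of graphs, with no link added. The contributions are as follows.

1. We determine, among all hereditary classes that exclude an induced minor, those in which high connectivity forces generic universal rigidity. They are the classes that omit some $K_{t,t}$, whatever the dimension. No bound on degrees, clique sizes or growth is assumed.
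2. We deduce that highly connected planar sensing graphs with arbitrary individual ranges, in the two models of Section IV-A, support affine formations at generic positions. Spare connectivity gives tolerance to failures without new links or agents.
3. We find the exact boundary of this phenomenon for unreliable links and for flight in an altitude band, and the order of the connectivity needed beyond it.

The proof combines Whiteley's count for scene analysis [14], whose relevance to universal rigidity was noted in [12], with a theorem of Kühn and Osthus [15]. The count shows that maximal highly connected rigid pieces overlap sparsely. They can then be made disjoint in such a way that every clique meets few of them.

Section II formulates the problems. Section III proves the main theorem, Section IV treats sensing graphs, and Section V concludes.

**Notation.** PSD means positive semidefinite. Graphs are finite and simple. A graph is $\kappa$-connected if it has more than $\kappa$ vertices and stays connected after fewer than $\kappa$ are deleted. Throughout, $k=d+1$ and $\tau=k^2$.

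## II. Problem Formulation

### A. Affine Formation

A framework $(G,p)$ is a graph $G=(V,E)$ on $n$ vertices with positions $p_i\in\mathbb R^d$. It is *generic* if the coordinates are algebraically independent over $\mathbb Q$. It is *universally rigid* if every configuration with the same edge lengths, in any dimension, is congruent to $p$.

Put $u_i=(p_i^T,1)^T\in\mathbb R^k$. For generic $p$, any $k$ of these vectors are linearly independent. For $A\subseteq V$, let $U_A$ have rows $u_i^T$, $i\in A$, and let
$$D(A)=\Big\{\phi\in\mathbb R^A:\ \sum_{i\in A}\phi_iu_i=0\Big\}.$$
Vectors are extended by zero when needed.

A *stress matrix* is a symmetric $\Omega$ with $\Omega U_V=0$ and $\Omega_{ij}=0$ for nonadjacent $i\ne j$. If $\Omega$ is PSD of rank $n-k$, every solution of $\dot z=-(\Omega\otimes I_d)z$ converges to an affine image of $p$. If the follower block $\Omega_{ff}$ is also nonsingular, the leaders determine that image. This is affine localizability [2].

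We call $(G,p)$ an *affine framework* if it is universally rigid and has a PSD stress matrix of rank $n-k$ with $\Omega_{ff}\succ0$ for every choice of $k$ leaders. A generic framework with $n>k$ that is not universally rigid has no PSD stress matrix of rank $n-k$ [3].

**Definition 1.** A *strain* of $A\subseteq V$ is a symmetric matrix $F\in\mathbb R^{A\times A}$ that vanishes on the diagonal and on the edges of $G[A]$, and satisfies $\phi^TF\phi\ge0$ for all $\phi\in D(A)$. The set $A$ is *locked* if $|A|\ge k$ and its only strain is $0$.

Every clique with at least $k$ vertices is locked.

**Lemma 1.** *If $p$ is generic, $n>k$ and $V$ is locked, then $(G,p)$ is an affine framework.*

*Proof.* Let $p'$ have the same edge lengths as $p$, and put
$$F_{ij}=\tfrac12\big(\|p_i-p_j\|^2-\|p'_i-p'_j\|^2\big).$$
For $\phi\in D(V)$ we have $\phi^TF\phi=\|\sum_i\phi_ip_i'\|^2\ge0$. So $F$ is a strain, hence zero, and $p'$ is congruent to $p$.

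Let the columns of $Z$ be a basis of $D(V)$. As $F$ ranges over the symmetric matrices vanishing on the diagonal and the edges, the matrices $Z^TFZ$ form a subspace that meets the PSD cone only at $0$. By separation, some $\Psi\succ0$ is orthogonal to this subspace. Then $\Omega=Z\Psi Z^T$ vanishes on nonadjacent pairs, so it is a PSD stress matrix of rank $n-k$. Its kernel is the column space of $U_V$, in which no nonzero vector vanishes on $k$ vertices. Hence $\Omega_{ff}\succ0$. ∎

### B. Problem Statement

A graph $H$ is an *induced minor* of $G$ if its vertices can be represented by disjoint nonempty connected subsets of $V$, called branch sets, with two sets joined by an edge exactly when the corresponding vertices are adjacent. This relation is transitive. A class of graphs is *hereditary* if it is closed under taking induced subgraphs.

**Problem 1.** In which graph classes does high connectivity make every generic framework an affine framework?

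**Problem 2.** When does this remain true after edges and vertices are deleted, if only the weights may change?

Besides the theorems of Hall and König and the product form of Ramsey's theorem, we use the following result.

**Lemma 2** (Kühn and Osthus [15]). *For every graph $H$ and integer $s$ there is an integer $\Delta(H,s)\ge1$ such that every graph of average degree at least $\Delta(H,s)$ contains $K_{s,s}$ as a subgraph or contains an induced subdivision of $H$.*

## III. Construction of Affine Frameworks from Connectivity

**Theorem 1.** *For all $d,t\ge1$ and every graph $H$ there is $\kappa=\kappa(d,t,H)$ with the following property. If $G$ is $\kappa$-connected and has no induced $K_{t,t}$ and no $H$ induced minor, then $V$ is locked at every generic $p$ in $\mathbb R^d$. In particular, $(G,p)$ is an affine framework.*

We first give operations that enlarge locked sets. We then show that, if they stop short of $V$, one of the two excluded structures appears. Until Section III-E, a generic $p$ is fixed.

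### A. Vertex Addition and Merging

Let $A\subseteq W$, with $A$ locked, and let $F$ be a strain of $W$. Then
$$F\phi=0\quad\text{for all }\phi\in D(A).\tag{1}$$
Indeed, $F$ vanishes on $A\times A$, so $\phi^TF\phi=0$. Since $F$ is PSD on $D(W)$, it follows that $\phi^TF\psi=0$ for all $\psi\in D(W)$. For $w\in W$, choose $\chi$ supported on $A$ with $e_w-\chi\in D(W)$, where $e_w$ is the coordinate vector. Then $(F\phi)_w=\phi^TF\chi=0$.

**Lemma 3.** *Let $A$ and $B$ be locked.*

*(a) If $v$ has $k$ neighbors in $A$, then $A\cup\{v\}$ is locked.*

*(b) If $|A\cap B|\ge k$, then $A\cup B$ is locked.*

*(c) If there are $\tau$ pairwise disjoint edges $ab$ with $a\in A$ and $b\in B$, then $A\cup B$ is locked.*

*Proof.* Let $F$ be a strain of the union.

(a) By (1), there is $c\in\mathbb R^k$ with $F_{av}=u_a^Tc$ for all $a\in A$. The $k$ neighbors force $c=0$.

(b) Applying (1) to both sets gives a $k\times k$ matrix $C$ with $F_{ab}=u_a^TCu_b$ for all $a\in A$, $b\in B$. These entries vanish for $a,b\in A\cap B$, so $C=0$.

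(c) With $C$ as in (b), the edges give $k^2$ linear equations $u_a^TCu_b=0$. Their determinant is an integer polynomial in the positions of $2\tau$ distinct vertices. It is nonzero when $(p_a,p_b)$ runs through all ordered pairs of vertices of a $d$-simplex, including equal ones. So it is nonzero at $p$, and $C=0$. ∎

Rules (a) and (b) are versions of lateration [11] and attachment [16]. For $d=1$, rule (c) corresponds to the four-edge join of [13]. We also need to merge many sets, no two of which need share $k$ vertices.

**Lemma 4.** *Let $\mathcal F$ be a nonempty family of locked sets, each with more than $k$ vertices, and let $W$ be their union. Suppose that every partition of $\mathcal F$ into $j\ge2$ subfamilies, with unions $W_1,\dots,W_j$, satisfies*
$$|W_1|+\dots+|W_j|-|W|>k(j-1).$$
*Then $W$ is locked.*

The proof, which adapts Whiteley's count [14], is in the Appendix.

### B. Bodies and Their Overlaps

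Let $H'$ be obtained from $H$ by subdividing every edge once. It is bipartite and has $H$ as an induced minor. Choose $q\ge1$ such that both sides of $H'$ have at most $q$ vertices, and put
$$T=4q^2\tau.$$
A *body* is an inclusion-maximal set that is locked and induces a $T$-connected graph. Lemma 3 and maximality give two facts.

- **(B1)** A vertex outside a body has fewer than $T$ neighbors in it.
- **(B2)** Distinct bodies $B,B'$ share fewer than $T$ vertices, and there are no $T$ disjoint edges between $B\setminus B'$ and $B'\setminus B$. By König's theorem, fewer than $T$ vertices cover all edges between these two sets.

A vertex may lie in many bodies. Nevertheless, the total overlap is small.

**Lemma 5.** *Every nonempty family $\mathcal F$ of bodies satisfies*
$$e(\mathcal F):=\sum_{B\in\mathcal F}|B|-\Big|\bigcup\mathcal F\Big|\le(T-1)(|\mathcal F|-1).$$

*Proof.* Take a minimal counterexample $\mathcal F$, with union $W$. It has at least two members. For a partition into $\mathcal F_1,\dots,\mathcal F_j$ with $j\ge2$ and unions $W_i$, minimality gives
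$$\sum_i|W_i|-|W|=e(\mathcal F)-\sum_ie(\mathcal F_i)>(T-1)(j-1).\tag{2}$$
Since $T-1\ge k$, Lemma 4 shows that $W$ is locked.

Delete a set $X$ of fewer than $T$ vertices. Every body stays nonempty and connected. If $W\setminus X$ were disconnected, we could split $\mathcal F$ into the bodies meeting one component and the rest. This would give $W_1\cap W_2\subseteq X$, contrary to (2) with $j=2$. So $G[W]$ is $T$-connected, contradicting the maximality of the bodies. ∎

**Lemma 6.** *There is a partition of $V$ into connected parts with the following properties.*

1. *Each body $B$ has its own part $P_B\subseteq B$, and $|B\setminus P_B|\le T-1$.*
2. *The other parts are the single vertices that lie in no body.*
3. *Every clique meets at most $T$ parts.*

*Proof.* By Lemma 5, $\sum_{B\in\mathcal F}(|B|-T+1)\le|\bigcup\mathcal F|$ for every family of bodies. Hall's theorem assigns to each body $B$ a set of $|B|-T+1$ of its vertices, with these sets disjoint. Assign each remaining vertex that lies in a body to any body containing it. The resulting sets $P_B$ are nonempty and connected, because $G[B]$ is $T$-connected.

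A clique with more than $T$ vertices lies in some body $B$. It therefore meets $P_B$ and at most $T-1$ other parts. For smaller cliques the claim is trivial. ∎

Let $\Gamma$ be the *contact graph*, obtained by contracting each part to a vertex. It is an induced minor of $G$.

### C. The Contact Graph

**Lemma 7.** *Let $K\ge1$ be an integer. If $G$ is $3TK^2$-connected and $V$ is not locked, then $\Gamma$ has average degree at least $K/T$.*

*Proof.* Call a part *poor* if its degree in $\Gamma$ is less than $K$. We first show that a poor part $P$ has fewer than $2TK$ vertices. We may assume $P=P_B$.

Form a set $S$ as follows. For each adjacent part $P_{B'}$, include $B\cap B'$ and the cover from (B2). For each other adjacent part, include its single vertex. Then $|S|<2TK$, and no edge joins $P\setminus S$ to $V\setminus(P\cup S)$.

If $P\not\subseteq S$, connectivity gives $V=P\cup S$. There is a vertex outside $B$, since $V$ is not locked. By (B1) its degree is less than $T+|S|<3TK$, which is impossible. Hence $P\subseteq S$, as required.

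Now take a vertex $x$ of a poor part. Its neighbors lie in at most $K$ parts, so one part contains at least $3TK$ of them. That part is not poor and has the form $P_{B'}$. By (B1), $x\in B'\setminus P_{B'}$.

Each set $B'\setminus P_{B'}$ has at most $T-1$ vertices. So there are at most $T-1$ times as many poor parts as other parts. At least a fraction $1/T$ of the parts therefore have degree at least $K$. ∎

**Lemma 8.** *There is $s=s(d,t,H)$ such that, if $G$ has no induced $K_{t,t}$ and no $H$ induced minor, then $\Gamma$ has no $K_{s,s}$ subgraph.*

*Proof.* Suppose that the parts $P_1,\dots,P_s$ and $Q_1,\dots,Q_s$ form such a subgraph. Choose edges $x_{ij}y_{ij}$ with $x_{ij}\in P_i$ and $y_{ij}\in Q_j$, and call them *marked*. We shall apply Ramsey's theorem a bounded number of times. Take $s$ so large that
$$r=\max\{t,qT\}$$
indices remain on each side at the end.

*Step 1: choosing the nodes.* By the product Ramsey theorem, we may assume that the truth of $x_{ij}=x_{ij'}$ is the same for all $i$ and all $j\ne j'$. Thus either all $x_{ij}$ are distinct, or $x_{ij}=x_i$ depends only on $i$. In the second case call the $x_i$ *hubs*. Do the same for the $y_{ij}$.

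Hubs lie in distinct parts, so by Lemma 6 they contain no clique of size $T+1$. By Ramsey's theorem, we may assume that the hubs on a side are pairwise nonadjacent. Hubs on both sides would then give an induced $K_{t,t}$. By symmetry, we may assume that all $y_{ij}$ are distinct.

Let $B_j$ be the body whose part is $Q_j$. Let $A_i$ be the body whose part is $P_i$ if the $x_{ij}$ are distinct, and let $A_i=\{x_i\}$ otherwise. Call these sets *nodes*, and call two nodes *linked* if their union is locked. By Ramsey's theorem again, for each of the three types of pairs ($AA$, $BB$ and $AB$), either all pairs are linked or none is. We keep $r$ nodes on each side.

*Step 2: no two nodes are linked.* Let $W$ be the union of all nodes, and delete fewer than $T$ vertices from it. Every body stays nonempty and connected. In the graph $K_{r,r}$ formed by the nodes and the marked edges, each deleted vertex removes at most one hub node or one edge. Removing fewer than $r$ nodes and edges in total leaves $K_{r,r}$ connected. So $G[W]$ is $T$-connected. Since $W$ contains two distinct bodies, it is not locked.

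Suppose all $BB$ pairs are linked. The sets $B_1\cup B_j$ share $B_1$, so $\bigcup_jB_j$ is locked by Lemma 3(b). The marked edges then let us add each $A_i$, by Lemma 3(a) or (c). So $W$ is locked, a contradiction.

Two hubs are nonadjacent and hence not linked. If the $A_i$ are bodies, linked $AA$ pairs are excluded just as $BB$ pairs are.

Suppose all $AB$ pairs are linked. By Lemma 3(b), each set $B_j\cup\bigcup_iA_i$ is locked. These sets share at least $r\ge k$ vertices, so again $W$ is locked, a contradiction.

*Step 3: separating pairs of nodes.* For distinct nodes $C,C'$ we choose a set $X_{CC'}$ of fewer than $2\tau$ vertices such that $C\setminus X_{CC'}$ and $C'\setminus X_{CC'}$ are disjoint and have no edge between them.

- For two bodies, take $C\cap C'$ together with a minimum cover of the edges between $C\setminus C'$ and $C'\setminus C$. By Lemma 3(b), (c) and König's theorem, this set has fewer than $k+\tau$ vertices.
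- For a hub and a body, the hub is outside the body and has fewer than $k$ neighbors in it, by Lemma 3(a). Take these neighbors.
- For two hubs, take the empty set.

No hub lies in any of these sets. So each $X_{CC'}$ meets fewer than $2\tau$ marked edges.

A *conflict* consists of a pair $\{C,C'\}$ and a marked edge $x_{ij}y_{ij}$ meeting $X_{CC'}$, where $\{C,C'\}\ne\{A_i,B_j\}$. There are fewer than $4\tau r^2$ conflicts, and in each the nodes $C,C',A_i,B_j$ include at least three distinct ones. Select $q$ nodes uniformly at random on each side. The expected number of conflicts with all their nodes selected is less than
$$4\tau r^2(q/r)^3=qT/r\le1.$$
Fix a selection with no such conflict.

*Step 4: building the induced minor.* Identify the vertices of $H'$ with selected nodes, respecting the two sides. Let $X$ be the union of the sets $X_{CC'}$ over all pairs of selected nodes. Then $|X|<2q^2\cdot2\tau=T$.

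Define the branch set of $A_i$ to be $A_i\setminus X$ together with the vertices $x_{ij}$ for which $A_iB_j\in E(H')$. Define that of $B_j$ in the same way, using the $y_{ij}$.

The branch sets are connected. This is clear for a hub. For a body $C$, the set $C\setminus X$ is connected, and every vertex of $C$ has a neighbor in it.

They are disjoint. A vertex common to the branch sets of $C$ and $C'$ lies in $C\cap C'\subseteq X$, so it was added back to both. But the vertices added back to different nodes lie in different parts.

If $CC'\in E(H')$, a marked edge joins the two branch sets. If $CC'\notin E(H')$, both avoid $X_{CC'}$, because there is no conflict. Then no edge joins them.

Hence $H'$, and therefore $H$, is an induced minor of $G$. This is a contradiction. ∎

*Proof of Theorem 1.* Take $s$ from Lemma 8, and put $K=T\Delta(H,s)$ and $\kappa=3TK^2$. If $V$ is not locked, Lemma 7 gives $\Gamma$ average degree at least $\Delta(H,s)$. By Lemmas 2 and 8, $\Gamma$ contains an induced subdivision of $H$. Then $H$ is an induced minor of $G$, a contradiction. So $V$ is locked, and Lemma 1 applies. ∎

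### D. Edge and Vertex Deletion

**Corollary 1.** *Let $G$ and $p$ be as in Theorem 1, with $G$ being $(\kappa+f)$-connected. After any $f$ failures, each of one vertex or one edge, the remaining framework is an affine framework.*

*Proof.* Let $S$ consist of the failed vertices and one end of each failed edge. The graph $G-S$ is intact and satisfies the hypotheses of Theorem 1, so $V\setminus S$ is locked.

Let $v\in S$ be a surviving vertex. Each failure deprives $v$ of at most one intact edge into $V\setminus S$, so at least $\kappa\ge k$ such edges remain. Apply Lemma 3(a) to each such $v$ in the damaged graph, and then Lemma 1. ∎

### E. Necessity of the Biclique Condition

The same obstruction will be used here and in Section IV.

**Lemma 9.** *Let $V$ be partitioned into $N$ groups, each called lower or upper, with at least two lower groups. Suppose that every edge between different groups joins a lower group to an upper group, and that each pair of groups is joined by at most one edge. For every nonzero $b\in\mathbb R^d$ there is $\eta>0$ such that $(G,p)$ is not universally rigid whenever*
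$$\|p_y-p_x-b\|<\eta$$
*for all edges $xy$ with $x$ lower and $y$ upper.*

*Proof.* To two groups joined by an edge $xy$, assign the number
$$\|p_y-p_x\|^2-\|p_y-p_x-b\|^2.$$
To every other pair of groups, assign $\|b\|^2$. For small $\eta$ all these numbers are close to $\|b\|^2$. They are therefore the squared edge lengths of a nearly regular simplex in $\mathbb R^{N-1}$, with one vertex $g_C$ for each group $C$.

For $v\in C$, put $p'_v=(p_v,g_C)$ if $C$ is lower, and $p'_v=(p_v-b,g_C)$ if $C$ is upper. All edge lengths are preserved, while distances between different lower groups increase. ∎

**Theorem 2.** *Let $\mathcal C$ be a hereditary class that excludes some graph as an induced minor, and let $d\ge1$. The following are equivalent.*

1. *For some $\kappa$, every $\kappa$-connected member of $\mathcal C$ is universally rigid at every generic configuration in $\mathbb R^d$.*
2. *For some $t$, $K_{t,t}\notin\mathcal C$.*

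*Proof.* Theorem 1 shows that 2 implies 1. Conversely, $K_{t,t}$ is $t$-connected. For $t\ge2$, place its two sides generically near two distinct points. Lemma 9, with single vertices as groups, shows that this framework is not universally rigid (see also [10]). ∎

**Remark 1.** Theorem 2 applies to every hereditary class of intersection graphs of curves in the plane, and to every hereditary class with no long induced cycles. In Theorem 1, genericity cannot be weakened to general position. In the plane, take a large clique and a translate of it, and join corresponding vertices. The graph is highly connected and has no three independent vertices, yet the translation vector can be rotated freely.

## IV. Sensing Graphs in 2D and 3D

We now let the positions determine the graph. Write $K_5'$ for $K_5$ with every edge subdivided once, and put
$$\kappa_0=\max_{d\in\{2,3\}}\kappa(d,17,K_5').$$

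**Lemma 10.** *Suppose the vertices of $G$ are mapped to the plane so that, whenever the segments of two disjoint edges meet, some edge joins these two edges. Then $G$ has no $K_5'$ induced minor.*

*Proof.* Suppose there are branch sets $A_i$ and $S_{ij}$ for the vertices and edges of $K_5$. Map vertex $i$ to the position of a vertex of $A_i$, and map edge $ij$ along a path in $A_i\cup S_{ij}\cup A_j$. For disjoint edges of $K_5$, the two paths are disjoint and no edge joins them. Their images therefore do not meet. This contradicts the van Kampen–Flores theorem: under every continuous map of $K_5$ to the plane, the images of some two disjoint edges meet. ∎

### A. Arbitrary Perception Distances

**Corollary 2.** *Let agents have generic positions in $\mathbb R^2$ and arbitrary ranges $R_i>0$. Join $i$ and $j$ when $\|p_i-p_j\|\le\max\{R_i,R_j\}$. If this graph is $(\kappa_0+f)$-connected, it gives an affine framework, and it still does after any $f$ agent or link failures. The same holds for the rule $\|p_i-p_j\|\le R_i+R_j$.*

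*Proof.* Write $|xy|=\|p_x-p_y\|$. If the segments of edges $xy$ and $x'y'$ meet, then
$$|xy'|+|x'y|\le|xy|+|x'y'|.$$
Under the first rule, label the ends so that $|xy|\le R_x$ and $|x'y'|\le R_{x'}$. Under either rule, it follows that $xy'$ or $x'y$ is an edge. So Lemma 10 applies.

In an induced subgraph, let $v$ have the least range. Among any seven neighbors of $v$, two subtend an angle of at most $60^\circ$ at $v$. Call them $x,y$, with $|vx|\le|vy|$. Then $|xy|\le|vy|$ and $R_v\le R_x$, so $xy$ is an edge under either rule. Hence there is no induced $K_{7,7}$. Apply Theorem 1 and Corollary 1. ∎

### B. Altitude Bands and Unreliable Links

Fix $0<\rho\le1$ and $h\ge0$. The agents lie in $\mathbb R^2\times[0,h]$. We take $d=3$ if $h>0$, and $d=2$ if $h=0$. A *$(\rho,h)$-graph* contains every pair at distance at most $\rho$ and no pair at distance greater than $1$. The remaining pairs are arbitrary.

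**Theorem 3.**

*(a) If $\rho^2\ge h^2+1/2$, every $\kappa_0$-connected $(\rho,h)$-graph on a generic configuration gives an affine framework.*

*(b) If $\rho^2<h^2+1/2$, then for every $\kappa\ge2$ some generic configuration of at most $6\kappa^3$ agents has a $\kappa$-connected $(\rho,h)$-graph whose framework is not universally rigid.*

*(c) There is $C=C(\rho)$ such that, for every $h$, a $(\rho,h)$-graph on $n$ generic agents gives an affine framework whenever its connectivity is at least $Cn^{1/3}$.*

For perfect sensing ($\rho=1$), the critical height is thus $1/\sqrt2$ times the sensing range. For $h=0$, the value $\rho=1/\sqrt2$ is familiar from geometric routing [17], where it also arises from crossing links.

*Proof.* (a) Project to the plane. Agents whose projections are within $1/\sqrt2$ of each other are adjacent. The neighbors of an agent project into 16 squares of side $1/2$, so there is no induced $K_{17,17}$.

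Suppose the projections of two disjoint edges meet at $z$. Independently choose a random end of each projected segment, with mean $z$. Each choice has variance at most $1/4$, so the expected squared distance between them is at most $1/2$. Hence some end of one edge is adjacent to some end of the other. Lemma 10 and Theorem 1 apply.

(b) Put $\rho'=\max\{\rho,0.7\}$, so that $\rho'^2<h^2+1/2$. Move $(a,h')$ along the segment from $(0.98,0)$ to $(1,h)$. The number $\ell=\sqrt{a^2/2+h'^2}$ starts below $\rho'$ and ends above it. Stop at an interior point where $\ell=\rho'+3\delta$ with $0<\delta<0.01$. Then $0.98<a<1$.

We build $\kappa$ lower and $\kappa$ upper groups, indexed by $0\le j,l<\kappa$. For $0\le i<2\kappa$:

- lower group $j$ has a cluster of $\kappa$ agents at $((i+\tfrac12)a,\ 2aj,\ 0)$;
- upper group $l$ has a cluster of $\kappa$ agents at $(2al,\ (i+\tfrac12)a,\ h')$.

For each $j,l$, consider the cluster centers
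$$c_{jl}=((2l+\tfrac12)a,\ 2aj,\ 0),\qquad c'_{jl}=(2al,\ (2j+\tfrac12)a,\ h').$$
Then $c'_{jl}-c_{jl}=\ell w$ for a fixed unit vector $w$. Add a connector $x_{jl}$ at $c_{jl}+2\delta w$ to lower group $j$, and a connector $y_{jl}$ at $c'_{jl}-2\delta w$ to upper group $l$. There are $4\kappa^3+2\kappa^2$ agents in all.

Join agents of the same group at distance at most $1$, and agents of different groups at distance at most $\rho'$. This is a $(\rho,h)$-graph. The distances between different groups are as follows.

- Two lower groups, or two upper groups, are at least $2a-4\delta>1$ apart.
- A lower and an upper cluster center differ by an odd multiple of $a/2$ in both horizontal coordinates, so they are at least $\ell$ apart. A lower and an upper agent that are not both connectors are therefore at least $\rho'+\delta$ apart.
- Connectors $x_{jl}$ and $y_{j'l'}$ with $(j,l)\ne(j',l')$ are at least $3a/2-4\delta>1$ apart.
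- The vector from $x_{jl}$ to $y_{jl}$ is $(\rho'-\delta)w$.

So the only edges between groups are the $\kappa^2$ disjoint edges $x_{jl}y_{jl}$. This remains true after a small perturbation to a generic configuration in the band.

Each group is $\kappa$-connected, since consecutive clusters form a clique and each connector is adjacent to a whole cluster. Deleting fewer than $\kappa$ agents destroys fewer than $\kappa$ edges of the graph $K_{\kappa,\kappa}$ on the groups. Hence the whole graph is $\kappa$-connected. Lemma 9, with $b=(\rho'-\delta)w$, completes the proof.

(c) Let $\kappa\ge Cn^{1/3}$ be the connectivity. Tile $\mathbb R^d$ by cubes of diameter $\rho$. The agents in a cube form a clique. Let $L=L(\rho)$ bound the number of cubes within distance $3$ of a given cube, and take $C\ge kL$.

Call a cube *heavy* if it contains at least $\kappa/L$ agents. Every agent has at least $\kappa/L\ge k$ neighbors in some heavy cube. Attach each agent outside the heavy cubes to such a cube. This partitions $V$ into locked sets, each adjacent to at most $L$ others. Merge sets by Lemma 3(c) for as long as possible.

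Suppose that at least two sets remain. Each set and its complement have at least $\kappa/L$ agents. By connectivity and König's theorem, at least $\kappa/L$ disjoint edges leave each set. So each set is adjacent to at least $\kappa/(L\tau)$ others, and hence contains at least $\kappa/(L^2\tau)$ heavy cubes. Therefore
$$n\ge\frac{\kappa}{L\tau}\cdot\frac{\kappa}{L^2\tau}\cdot\frac{\kappa}{L}.$$
This is impossible when $C^3>L^4\tau^2$. So $V$ is locked, and Lemma 1 applies. ∎

**Remark 2.** For fixed $\rho$, every neighborhood in a $(\rho,h)$-graph is covered by $L$ cliques, so there is no induced $K_{L+1,L+1}$. Part (b) therefore shows that the induced minor hypothesis cannot be dropped from Theorem 1.

## V. Conclusion

In hereditary classes that exclude an induced minor, complete bipartite graphs are the only reason why high connectivity can fail to give generic universal rigidity. For planar swarms with arbitrary ranges, in the models of Corollary 2, this yields a condition for affine formation control that depends only on connectivity and tolerates failures. The same holds for thin altitude bands, up to an exact threshold.

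The results guarantee that stabilizing weights exist, so that the semidefinite program for them is feasible. They do not bound the convergence rate or compute the weights locally. The best value of $\kappa_0$ also remains open.

## Appendix: Proof of Lemma 4

*Step 1: a count.* Call a collection $\mathcal S$ of $(k+1)$-subsets of $W$ *sparse* if every nonempty $\mathcal S'\subseteq\mathcal S$ covers at least $|\mathcal S'|+k$ vertices. Take a maximal sparse collection $\mathcal S$ whose members each lie in some member of $\mathcal F$.

Let $\sigma(X)$ be the number of members of $\mathcal S$ contained in $X$. Then $\sigma(X)\le|X|-k$ whenever $|X|\ge k$. Call such a set *tight* if equality holds. Since
$$\sigma(X)+\sigma(Y)\le\sigma(X\cup Y)+\sigma(X\cap Y),$$
two tight sets sharing at least $k$ vertices have a tight union.

By maximality, every $(k+1)$-subset of a set $B\in\mathcal F$ lies in a tight set. Apply this to the subsets containing a fixed $k$-subset of $B$. It follows that $B$ lies in a tight set, and hence in a unique maximal one.

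Let $X_1,\dots,X_j$ be the maximal tight sets that arise. They partition $\mathcal F$ into subfamilies with unions $W_i\subseteq X_i$. No member of $\mathcal S$ lies in two of them, so
$$|W|-k\ \ge\ |\mathcal S|\ \ge\ \sum_i(|X_i|-k)\ \ge\ \sum_i|W_i|-kj.$$
The hypothesis forces $j=1$. Thus $|\mathcal S|=|W|-k$.

*Step 2: the spaces $D(B)$ span $D(W)$.* For vectors $v=(v_i)_{i\in W}$ in $\mathbb R^k$ and $S\in\mathcal S$, let $\phi_S(v)$ be the linear dependency among the $v_i$, $i\in S$, given by their signed $k\times k$ minors. We find one $v$ for which these dependencies are linearly independent.

Let $\Phi$ be an $\mathcal S\times W$ matrix whose row $S$ is supported on $S$, with all these entries algebraically independent. For any $k$-set $R\subseteq W$, sparsity and Hall's theorem give a perfect matching of $\mathcal S$ to $W\setminus R$ along these entries. So the square submatrix on the columns $W\setminus R$ is nonsingular.

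Hence $\ker\Phi$ has dimension $k$, and no nonzero vector in it vanishes on $k$ vertices. Let $v_i^T$ be the rows of a matrix whose columns are a basis of $\ker\Phi$. Any $k$ of the $v_i$ are independent, so $\phi_S(v)$ is a nonzero multiple of row $S$ of $\Phi$. The $\phi_S(v)$ are therefore independent.

Their independence is an open condition, and it is unchanged when the $v_i$ are rescaled by nonzero factors. So it holds for some vectors with last coordinate $1$. It is expressed by the nonvanishing of an integer polynomial, so it holds for the generic vectors $u_i$. Since $\dim D(W)=|W|-k$, the $\phi_S(u)$ form a basis of $D(W)$. Each lies in $D(B)$ for some $B\in\mathcal F$.

*Step 3: strains vanish.* Let $F$ be a strain of $W$. By (1) and Step 2, $F$ annihilates $D(W)$. Since $F$ is symmetric, $F=U_WCU_W^T$ for some $k\times k$ matrix $C$. For $B\in\mathcal F$ we have $U_BCU_B^T=0$, and $U_B$ has rank $k$. Hence $C=0$. ∎
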